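# Knowing When to Ask for Help Costs Only the Logarithm of the Input Length

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with a mentor should ask for help on dangerous inputs and handle ordinary ones alone. We study this problem when ordinary inputs come from an unknown distribution and an adaptive adversary mixes in arbitrarily many inputs of its own. Every mistake is counted, while a query is counted only if its input was ordinary. For a general policy class on $b$-bit inputs, existing guarantees say nothing until the time horizon $T$ exceeds $b$. We show that the correct scale is $\log b$. For every class of bounded VC dimension, we give an algorithm with $\tilde O(\sqrt{T\log b})$ mistakes and needless queries. It uses no similarity metric and no trusted data, and it sees the mentor's action only when it asks. A lower bound matches the whole tradeoff between the two costs up to powers of $\log T$. Under local generalization, a variant of the algorithm has vanishing excess risk of catastrophe. Our bounds are information-theoretic and depend polynomially on the VC and dual VC dimensions.

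## 1 Introduction

Human supervision protects an AI system only if the system calls on it at the right moments. Plaut, Zhu, and Russell (2025) proved that an agent which can query a mentor can avoid catastrophe while becoming self-sufficient. Their theorem needs one of two conditions: every input is drawn from a smooth distribution, or the mentor's policy class has finite Littlestone dimension.

Neither condition suits a system that is open to the public. Most of its inputs may be ordinary, but an attacker can study them and then submit carefully chosen ones, which violates smoothness. Digital inputs do make the Littlestone dimension finite, but it can equal the input length even for threshold policies. With long inputs, the guarantee may take effect only after the deployment has ended.

No agent can handle all of an attacker's inputs alone, and none needs to. It is enough to pass those inputs to the mentor while serving ordinary users unaided. The difficulty is that the agent must learn what is ordinary from data that the attacker has already seen and contaminated. This paper determines how much that costs.

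### 1.1 Our model

We combine mentor feedback with the injection model of Goel et al. (2023). *Clean* inputs are i.i.d. from an unknown distribution, and an adversary inserts other inputs among them. The agent is never told which are which. On each time step it acts or queries the mentor. A *mistake* is an action that differs from the mentor's. A *false alarm* is a query on a clean input. We want few of both.

### 1.2 Our assumptions

We assume that inputs can be written with $b$ bits and that the mentor follows a policy from a known class of bounded VC dimension. The clean distribution is arbitrary, the class needs no geometric or algebraic structure, and the number of injections is unlimited. The adversary may even see future clean inputs.

### 1.3 Standard online learning

A class of VC dimension $d$ on $b$-bit inputs has $2^{O(db)}$ members, so the halving algorithm makes $O(db)$ mistakes when it sees every label (Littlestone, 1988). If it sees labels only through random queries, the product of its mistakes and queries is $O(Tdb)$. Both bounds are vacuous for $T\le b$.

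This cannot be avoided if all queries are counted. On thresholds, a binary-search adversary forces $\min(T,b)/2$ mistakes plus queries in expectation.

### 1.4 Our results

Counting only false alarms reduces the dependence on $b$ exponentially.

Our main result is an algorithm for which the product of mistakes and false alarms is $\tilde O(T\log b)$, for every class of bounded VC dimension and every mistake budget (Theorem 5.1). Here $\tilde O$ hides powers of $\log T$. In particular, both costs are $\tilde O(\sqrt T)$ whenever $b$ is at most quasipolynomial in $T$.

We also prove that the factor $\log b$ is necessary (Theorem 4.1). For each fixed $d\ge 50$ and all $b$ above a fixed polynomial in $T$, the optimal worst-case sum of the two costs is therefore
$$\min\{T,\sqrt{T\log b}\}$$
up to powers of $\log T$ (Corollary 5.2).

Finally, adding local generalization gives subconstant regret in the sense of Plaut et al. (2025), with a regret bound that is independent of $b$ (Corollary 5.3).

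| Injections | Policy classes | Mistakes × false alarms | Source |
|---|---|---|---|
| Oblivious | All | $T$ | Blanchard et al. (2026) |
| Adaptive | Bounded reduction dimension | $T$ | Blanchard et al. (2026) |
| Adaptive | All on $b$-bit inputs | $Tb$ | Halving with random queries |
| Adaptive | All on $b$-bit inputs | $T\log b$ (tight) | This paper |

*Table 1: Bounds for fixed VC dimension, omitting powers of $\log T$. The first two rows use labels from time steps on which the agent acts.*

## 2 Related work

**Learning with a mentor.** Our feedback model and notion of catastrophe are due to Plaut et al. (2025). Plaut et al. (2026) extend that work to Markov decision processes under the same two conditions. Feedback that arrives only on request also appears in label-efficient prediction (Cesa-Bianchi et al., 2005) and in "knows what it knows" learning (Li et al., 2008; Sayedi et al., 2010). These papers count all queries.

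**Adversarial injections.** Goel et al. (2023) introduced the injection model, following a transductive model of Goldwasser et al. (2020). They showed that finite VC dimension suffices when the clean distribution is known. When it is unknown, Edelman and Goel (2026) proved an $\Omega(\sqrt T)$ lower bound. Yu and Blanchard (2026) obtained sublinear bounds for all VC classes against oblivious adversaries, and Blanchard et al. (2026) obtained the optimal rate $\sqrt{dT}$.

Against adaptive adversaries, the last two papers require bounded *reduction dimension*, and both leave general classes open. Counting inputs bounds the reduction dimension only linearly in $b$. We remove this requirement for all finite classes and identify the price of doing so.

We borrow two ideas from those papers: experts that guess which time steps are clean, and a weighting rule that rewards experts for predicting. We adapt the rule to mentor feedback. Our main contribution is the construction of the experts.

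**Dependence on domain size.** Blanc and Valiant (2025) relate adaptive and oblivious corruptions of a batch sample, with overhead polynomial in $b$. Moran et al. (2015) use repeated packing of the dual class to build sample compression schemes of doubly logarithmic size. Our prototypes use that idea, but their scheme receives the whole sample at once, while ours must decide online. Our final counting step is a compression argument in the style of Littlestone and Warmuth (1986).

**Cryptographic constructions.** Our lower bound uses simple forms of broadcast encryption (Fiat and Naor, 1993) and secret sharing (Shamir, 1979). Hardt and Ullman (2014) use encryption for a related purpose in adaptive data analysis. We make no computational assumptions.

## 3 Model

**Inputs.** Let $T,b\ge2$, and let $\mathcal X$ be a set of at most $2^b$ inputs. The clean inputs $z_1,z_2,\dots$ are i.i.d. from an unknown distribution $\mathcal D$ on $\mathcal X$. The adversary sees this entire sequence and selects a mentor policy $\pi^m$ from a known class $\Pi\subseteq\{0,1\}^{\mathcal X}$.

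On each time step $t\in[T]$, the adversary either sets $x_t$ to the next unused $z_i$, making the step *clean*, or injects any $x_t\in\mathcal X$. Its choice may depend on the agent's earlier behavior.

**Asking for help.** After seeing $x_t$, the agent takes an action in $\{0,1\}$ or queries. A query reveals $\pi^m(x_t)$, and the agent then takes that action. There is no other feedback. We write $y_t$ for the action taken.

**Costs.** Let $M_T$ count the steps with $y_t\ne\pi^m(x_t)$, and let $F_T$ count the queries on clean steps. Suprema range over $\mathcal D$ and the adversary.

**Local generalization and regret.** These notions are used only in Corollary 5.3. There $\mathcal X\subset\mathbb R^n$, and an unobserved payoff $\mu_t(x,y)\in[0,1]$ gives the chance of surviving step $t$. Write $\mu_t^m(x)=\mu_t(x,\pi^m(x))$ and assume $\mu_t^m\ge\mu_0>0$. *Local generalization* means that
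$$|\mu_t^m(x)-\mu_t(x,\pi^m(x'))|\le L\|x-x'\|\quad\text{for all }t,x,x'.$$
The additive and multiplicative regrets are
$$R_T^+=\sum_{t}\big(\mu_t^m(x_t)-\mu_t(x_t,y_t)\big),\qquad R_T^\times=\sum_t\log\frac{\mu_t^m(x_t)}{\mu_t(x_t,y_t)}.$$

**Dimensions.** Let $d$ be the VC dimension of $\Pi$. Let $d_*$ be the VC dimension of the dual class, which consists of the functions $\pi\mapsto\pi(x)$. We replace either value by 1 if it is 0. We use three standard facts.

1. The class $\Pi$ has at most $(m+1)^d$ restrictions to any $m$ inputs (Sauer, 1972).
2. Fix a class of VC dimension at most $k\ge1$, a distribution on its domain, and $\varepsilon\in(0,1]$. There is a subclass of size at most $(41/\varepsilon)^k$ such that every member of the class disagrees with some member of the subclass with probability at most $\varepsilon$ (Haussler, 1995).
3. We have $d_*<2^{d+1}$ and $d<2^{d_*+1}$ (Assouad, 1983).

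## 4 A logarithmic dependence on the input length is necessary

We begin with the lower bound, which is proved in Appendix A.

**Theorem 4.1.** *There is a constant $C$ such that for all $T\ge2$ and $b\ge T^C$, some class of VC dimension at most 50 on at most $2^b$ inputs has the following property. Every algorithm with $F:=\sup\mathbb E[F_T]<T/16$ satisfies*
$$\sup\mathbb E[M_T]\in\Omega\left(\min\left\{T,\ \frac{T\log b}{(F+1)\log T}\right\}\right).$$
*This holds even if $\pi^m$ is fixed before the clean inputs are drawn, the adversary cannot see future clean inputs, and the agent is told $\pi^m(x_t)$ after every step.*

The last sentence means that the bound also applies in the original protocol of Goel et al. (2023).

### 4.1 Intuition

The mentor takes action 0 on clean inputs and action 1 on certain injected ones. Each injected input should look exactly like a fresh clean input when it arrives. To keep the VC dimension small, however, a few of the positive inputs in any set must identify the others.

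One-time pads reconcile these demands. Each clean input carries a pad. An injected input carries a description of the earlier injections, encrypted under the pad of each clean input that has not yet appeared. On arrival it looks random, but it can be read together with any later input.

The mentor is fixed in advance, so it must also label the injections prepared for every other history. We arrange that two injections from incompatible histories reveal the relevant part of the mentor's policy. The agent never sees such a pair.

Each message describes the previous ones, so each injection multiplies the input length by a polynomial in $T$. The attack therefore lasts for about $\log b/\log T$ injections. The adversary repeats it in about $T/F$ phases, any one of which could contain the clean inputs.

### 4.2 Formal definition of construction

Fix $K\in[T]$, and call the elements of $[N]$ *names*, where $N=4T^2$.

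**Nodes.** A *node* is a sequence $v=((a_1,c_1),\dots,(a_t,c_t))$ with $t\le T$, distinct names $a_i$, and bits $c_i$. We require that $c_t=1$ and that at most $K$ bits equal 1. The *depth* of $v$ is the number of ones, and its name is $a_t$. For $j$ below its depth, its *ancestor* $v|j$ is the prefix that is a node of depth $j$. Two nodes are *comparable* if one is a prefix of the other. We identify nodes with distinct strings of $\ell\in O(T\log T)$ bits and write $v_i$ for the $i$th bit.

**Blocks.** A *block* consists of a name and $K$ layers. Layer $s$ has these fields:

- $\mathrm{pad}$, $\mathrm{table}[a]$, $\mathrm{key}[s',i]$ and $\mathrm{lock}[i]$, for $a\in[N]$, $s'\in[K]$ and $i\in[\ell]$, each with $w_s$ bits;
- $\mathrm{tag}$, with $\ell$ bits;
- $\mathrm{share}$, an element of the finite field of order $2^{w_s'}$.

Let $\iota$ map tags injectively to nonzero field elements. Let $\langle m\rangle$ be an encoding of the message $m$ that begins with $\kappa$ zeros. The lengths $\kappa,w_s,w_s'$ are set in Appendix A.

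**Secrets.** A *secret* $\theta$ specifies one block $\zeta_a$ with each name $a$. For each layer $s$, it also specifies an $\ell$-bit string $\gamma_s$, a field element $\sigma_s$, and $w_s$-bit strings $g_s[s',i,\beta]$ for $s'\in[K]$, $i\in[\ell]$, $\beta\in\{0,1\}$.

Let $\theta_s$ be the part of $\theta$ belonging to layers $1,\dots,s$. Let $\theta_s^-$ be $\theta_s$ without $\sigma_s$ and without the layer-$s$ shares of the blocks $\zeta_a$.

**Policies.** For a node $v$ with depth $s$ and name $a$, we define a block $B_v$ by induction on $s$. Its *cell* is the set of blocks that agree with it in the name and in layers $1,\dots,s$. To obtain $B_v$, change $\zeta_a$ as follows.

1. In layer $s$, for each name $a'$ that does not occur in $v$, set
$$\mathrm{table}[a']=\mathrm{pad}_s(\zeta_{a'})\oplus\langle\text{the cells of the ancestors of }v\rangle.$$
2. In layer $s$, set $\mathrm{key}[s',i]=g_s[s',i,v_i]$. In each layer $j<s$, set
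$$\mathrm{lock}[i]=g_j[s,i,1-(v|j)_i]\oplus\langle\theta_{j-1}\rangle.$$
3. In layer $s$, set $\mathrm{tag}=v\oplus\gamma_s$ and $\mathrm{share}=\langle\theta_s^-\rangle+\iota(\mathrm{tag})\,\sigma_s$.

Let $\pi_\theta$ be the indicator of the union of all cells. The pair $(\theta_s^-,\sigma_s)$ determines every cell of depth at most $s$.

An *input* is a block together with a list of fewer than $T$ secrets. A sequence $\theta^1,\dots,\theta^T$ defines a policy that applies $\pi_{\theta^r}$ to the block if the list equals $(\theta^1,\dots,\theta^{r-1})$ for some $r$, and returns 0 otherwise. The class $\Pi$ contains the policies whose secrets are all *good*, a condition defined in Lemma A.1.

## 5 A logarithmic dependence on the input length is sufficient

### 5.1 Intuition behind the algorithm

An *expert* is a rule that reads $x_1,\dots,x_t$ and either recommends an action or stays silent. It is *sound* on a run if all of its recommendations match the mentor. Algorithm 1 queries often when little weight is behind any recommendation, and it rewards experts that would have made a query unnecessary.

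> **Algorithm 1.** Inputs: horizon $T$, mistake budget $M$, finite set of experts $\mathcal H$.
>
> Set $\eta=M/(4T)$ and $\delta=4/M$. Give each expert weight $1/|\mathcal H|$. For $t=1,\dots,T$:
>
> 1. Observe $x_t$. Let $a_t$ be the total weight of the experts that make a recommendation.
> 2. With probability $p_t=\min(1,\delta/a_t)$, query the mentor, where $p_t=1$ if $a_t=0$. Multiply the weight of each correct expert by $1+\eta$, and set the weight of each incorrect expert to 0. Silent experts keep their weights.
> 3. If there was no query, take the action with the larger weight behind it.

The challenge is to find a set $\mathcal H$ in which a few sound experts cover almost all clean steps. An expert may use only $\tilde O(\log b)$ bits, which is far too few to write down a policy or even one input.

Our experts instead refer to inputs by the time steps on which they appeared. From those inputs, an expert builds a map that sends each input to a *prototype* with half as many bits. It stays silent whenever the map might change the mentor's action. After $\log_2 b$ such maps, the expert can simply list the mentor's actions on the remaining prototypes. Appendix B defines $\mathcal H$ precisely.

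### 5.2 Main result

**Theorem 5.1.** *For every $\Pi$, every $T\ge2$ and every $M\in(0,T]$, Algorithm 1 with the experts of Appendix B satisfies*
$$\mathbb E[M_T]\le M,\qquad \mathbb E[F_T]\in O\left(\frac TM\,d\,d_*^4\,\log b\,\log^2T\right).$$

**Corollary 5.2.** *For a suitable $M$,*
$$\mathbb E[M_T+F_T]\in O\big(d_*^2\sqrt{dT\log b}\,\log T\big).$$
*For fixed $d\ge50$ and $b\ge T^C$, the optimal guarantee over classes of VC dimension at most $d$ is $\min\{T,\sqrt{T\log b}\}$ up to powers of $\log T$.*

To turn few mistakes into a small risk of catastrophe, we add the distance check of Plaut et al. (2025).

**Corollary 5.3.** *Assume local generalization, and let $\Delta$ be the diameter of the support of $\mathcal D$. Some algorithm satisfies*
$$\mathbb E[R_T^+]\le LT^{-\frac1{2n+1}},\qquad \mathbb E[F_T]\in O\Big(T^{\frac{2n}{2n+1}}\big(d\,d_*^4\log b\log^2T+(1+2\Delta)^n\big)\Big).$$
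*It also satisfies $\mathbb E[R_T^\times]\le\frac{2L}{\mu_0}T^{-\frac1{2n+1}}$ whenever $LT^{-\frac2{2n+1}}\le\mu_0/2$.*

Three features of these results deserve mention.

**Unconditional safety.** The mistake bound holds for every input sequence and every mentor, including mentors outside $\Pi$. If our assumptions fail, only the number of queries suffers.

**Simultaneous bounds for many users.** The algorithm does not depend on which steps are called clean. If several users each submit i.i.d. inputs from their own distributions, the false alarm bound holds for each user.

**Finite classes on any domain.** If $\Pi$ is finite, we can merge inputs that no policy distinguishes. At most $(|\Pi|+1)^{d_*}$ inputs remain, so the bound is doubly logarithmic in $|\Pi|$.

### 5.3 Proof sketch

Packing the dual class gives a prototype map that preserves the mentor's action outside a tiny set $A$. The expert cannot describe $A$. However, a few examples from $A$ determine a slightly larger set $U$, called a *hull*, that contains every input from $A$ seen so far. Staying silent on $U$ makes the expert sound.

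The set $U$ may contain many clean inputs. We would like to give them their own prototype map, built for a much smaller domain. Such a refinement can be repeated only $O(d_*)$ times before the domain is empty. All of these maps send inputs to inputs, so their ranges can be merged without changing the policy class or increasing its dimensions.

The remaining obstacle is timing. The smaller domain must be built from early clean inputs, but the adversary can make $U$ contain only late ones. We therefore take two more hulls. The late clean inputs in $U$ lie in a hull $V$ described by a few clean inputs. The early clean inputs in $V$ lie in a hull $Z'$ described by a few early ones. We use $Z'$ as the smaller domain.

The set $V\setminus Z'$ has a short description that refers to no injected input, and it contains no early clean input. Since clean inputs arrive in random order, it contains few late ones.

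## 6 Conclusion and future work

For bounded VC dimension, we determined the tradeoff between mistakes and false alarms under adaptive injections up to powers of $\log T$. The input length enters only through its logarithm.

**Remaining technical questions.** Our upper bound is polynomial in $d_*$, which can be exponential in $d$. We do not know whether a bound polynomial in $d$ and $\log b$ is possible. For fixed $d$, a factor of $\log^3T$ separates the two sides of the tradeoff.

**Computation.** Algorithm 1 is not efficient: there are many experts, and each manipulates subsets of $\mathcal X$. It would be useful to know which oracles for $\Pi$ suffice to compute prototypes and hulls.

## A Proof of Theorem 4.1

### A.1 Proof notation

A string is *valid* if it begins with $\kappa$ zeros. We define three decoders, each of which receives an ordered pair of blocks $(B,B')$. In layer $j$, they examine the following strings.

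- Decoder 1 examines $\mathrm{table}_j(B)[\mathrm{name}(B')]\oplus\mathrm{pad}_j(B')$.
- Decoder 2 examines $\mathrm{key}_j(B)[s',i]\oplus\mathrm{lock}_j(B')[i]$ for all $s',i$.
- If the two tags differ, Decoder 3 examines the intercept of the line through the two points $(\iota(\mathrm{tag}),\mathrm{share})$.

Each decoder scans the layers in increasing order and stops at its first valid string, say in layer $j$. It then outputs a set of blocks.

- Decoder 1 reads a list of cells and outputs their union.
- Decoder 2 reads $\theta_{j-1}$ and outputs the union of all cells of depth below $j$.
- Decoder 3 reads $\theta_j^-$, takes the slope as $\sigma_j$, and outputs the union of all cells of depth at most $j$.

A decoder that fails outputs $\emptyset$. The decoders have no access to the secret.

### A.2 Proof roadmap

We show that the decoders work for most secrets (Lemma A.1) and that the inputs have $T^{O(K)}$ bits (Lemma A.2). The decoders then bound the VC dimension (Lemma A.3). Finally, we show that the agent cannot recognize an injection when it arrives (Lemma A.4).

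### A.3 Proof

**Lemma A.1.** *For some $\kappa\in O(T\log T)$, a uniformly random secret is good with probability at least $1-1/(64T^2)$. Here good means that no $\zeta_a$ lies in a cell, and that the following holds whenever $B,B'$ lie in the cells of distinct nodes $v,v'$ with depths $s\le s'$.*

1. *If $v$ is an ancestor of $v'$, Decoder 1 outputs the union of the cells of the ancestors of $v$.*
2. *If $s<s'$ and $v\ne v'|s$, Decoder 2 outputs the union of the cells of depth below $s$.*
3. *If $s=s'$, Decoder 3 outputs the union of the cells of depth at most $s$.*

*Proof.* Up to layer $s$, the blocks equal $B_v$ and $B_{v'}$. In each case the intended message appears in layer $s$. In case 1, the name of $v'$ does not occur in $v$, so the pads cancel. In case 2, some $i$ has $v_i=1-(v'|s)_i$, so the copies of $g_s[s',i,v_i]$ cancel. In case 3, the tags differ and the two shares lie on the intended line.

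Every other string that the relevant decoder examines up to layer $s$ is uniformly distributed. Below layer $s$, Decoders 1 and 2 combine an unchanged table or key field with an independent string. There Decoder 3 examines nothing if the names agree, and otherwise uses two independent uniform shares. In layer $s$, each string of Decoder 2 is either the intended message or that message combined with two different entries of $g_s$.

Each of these uniform strings is valid with probability $2^{-\kappa}$. The layer-$s$ share of $\zeta_a$ is independent of that of $B_v$, so they coincide with probability at most $2^{-\kappa}$. The total failure probability is at most $(2^{2\ell}K(K\ell+2)+2^\ell)2^{-\kappa}$, which is small enough for some $\kappa\in O(T\log T)$. ∎

**Lemma A.2.** *The construction can be carried out with inputs of at most $T^{CK}$ bits, for an absolute constant $C$.*

*Proof.* Write $|\cdot|$ for bit length. A cell of depth below $s$ has a description of $|\theta_{s-1}|+O(\log T)$ bits. Thus some $w_s\le T^{O(1)}(|\theta_{s-1}|+1)$ accommodates the table and lock messages in layer $s$.

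Next take $w_s'=\kappa+|\theta_s^-|$, which exceeds $\ell$. This is not circular, because $\theta_s^-$ omits $\sigma_s$ and the layer-$s$ shares. We obtain $|\theta_s|+1\le T^{O(1)}(|\theta_{s-1}|+1)$. An input consists of one block and fewer than $T$ secrets, which gives the bound. ∎

**Lemma A.3.** *The VC dimension of $\Pi$ is less than 50.*

*Proof.* Suppose some policy returns 1 on two inputs with different lists. Then one list is a proper prefix of the other. Every policy that returns 1 on the input with the longer list has the same action on the other input, so the pair is not shattered. All inputs in a shattered set therefore share a list, and it suffices to consider the functions $\pi_\theta$ for good $\theta$.

Fix a set $S$ of $m$ blocks and a good $\theta$. Consider only nodes whose cells meet $S$. Let $s$ be the largest depth of a node $v$ that is incomparable with a node of equal or greater depth. Put $s=0$ if there is none.

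The nodes deeper than $s$ form a chain. Their cells are covered by the two deepest cells and one output of Decoder 1.

Now suppose $s>0$. If two nodes have depth $s$, one output of Decoder 3 covers all remaining cells. Otherwise, the cell of $v$ and one output of Decoder 2 cover them.

All of these covering sets lie in $\pi_\theta^{-1}(1)$. Hence $S\cap\pi_\theta^{-1}(1)$ is determined by the intersections of $S$ with at most three cells and at most two decoder outputs.

Any two cells, even for different secrets, are nested or disjoint. They therefore have at most $2m$ intersections with $S$, including the empty set. There are at most $3m^2+1$ decoder outputs on pairs from $S$, again including the empty set. The number of restrictions to $S$ is at most $(2m)^3(3m^2+1)^2$, which is below $2^m$ for $m=50$. ∎

**The adversary.** Set
$$K=\min\left\{T,\left\lfloor\frac{\log b}{C\log T}\right\rfloor\right\},\quad P=\lfloor16F\rfloor+1\le T,\quad k=\min(K,P),\quad p=\frac k{2P}.$$
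Draw $\theta^1,\dots,\theta^T$ independently and uniformly. Run $\lfloor T/P\rfloor$ phases of $P$ steps, and fill any leftover steps with arbitrary injections.

Phase $r$ uses the secret $\theta^r$, and its inputs carry the list $(\theta^1,\dots,\theta^{r-1})$. On its $t$th step, draw a uniform name $a_t$ and an independent bit $c_t\sim\mathrm{Bernoulli}(p)$. The step is *live* if $a_1,\dots,a_t$ are distinct and $c_1+\dots+c_{t-1}<k$.

If the step is live and $c_t=1$, present $B_v$ for $v=((a_1,c_1),\dots,(a_t,c_t))$, with label 1. Otherwise present $\zeta_{a_t}$, with label 0. When all secrets are good, these labels come from the policy in $\Pi$ that the secrets define.

**Lemma A.4.** *Given that step $t$ of a phase is live, $c_t$ is independent of everything the agent has seen when it decides, even if it has seen all earlier labels.*

*Proof.* Earlier phases are independent of this phase's secret, names and bits. Fix $a_1,\dots,a_t$ and $c_1,\dots,c_{t-1}$ so that the step is live. This fixes the earlier labels in the phase. We show that the first $t$ blocks have the same joint distribution for both values of $c_t$.

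Call a field *forced* if, for some $j$, it is the layer-$j$ pad of a block presented after the $j$th positive block. Call the other fields *free*. A forced pad equals a table entry of the $j$th positive block, combined with the encoded cells of the preceding positive blocks. Neither this rule nor the set of forced fields depends on $c_t$. It remains to show that the free fields are jointly uniform for either value of $c_t$.

Condition on $\theta_{j-1}$. This fixes all layers below $j$, as well as the table and lock messages in layer $j$. If there is no $j$th positive block, layer $j$ is unchanged in every block and hence uniform. Otherwise, let $v$ be that block's node. Apart from the share of $B_v$, each free field in layer $j$ is a constant combined with one uniform variable:

- An unchanged field uses its own variable.
- A changed entry $\mathrm{table}[a']$ uses $\mathrm{pad}_j(\zeta_{a'})$. This pad is not a free field, since the name $a'$ can appear only after $B_v$.
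- The keys of $B_v$ use $g_j[s',i,v_i]$, and its tag uses $\gamma_j$.
- The locks of the $s'$th positive block, for $s'>j$, use $g_j[s',i,1-v_i]$.

These variables are distinct, and none is $\sigma_j$. Given all variables in $\theta_j$ except $\sigma_j$, the share of $B_v$ is uniform because $\iota(\mathrm{tag})\ne0$. So the free fields in layer $j$ are uniform and independent of the lower layers. Induction on $j$ completes the proof. ∎

*Proof of Theorem 4.1.* Let $M^r$ count the mistakes in phase $r$, and let $F^r$ count its queries on steps with $c_t=0$.

By Lemma A.4, an action taken without a query on a live step is wrong with probability at least $p$. A query on a live step has $c_t=0$ with probability at least $1/2$. By a union bound and Markov's inequality, a step fails to be live with probability at most $P^2/(2N)+Pp/k\le5/8$. Therefore
$$\frac{\mathbb E[M^r]}p+2\,\mathbb E[F^r]\ge\frac{3P}8.$$

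Fix good secrets and any phase $r$. The same interaction arises when $\mathcal D$ is uniform over that phase's blocks $\zeta_a$ with their list, its steps with $c_t=0$ are clean, and all other steps are injected. This adversary meets the restrictions in the theorem, and its false alarm count is $F^r$.

Some secret is bad with probability at most $1/(64T)$. Hence $\mathbb E[F^r]\le F+P/64\le5P/64$, and so $\mathbb E[M^r]\ge7k/64$.

Bad secrets contribute at most $1/64$ to the expected total number of mistakes. Some sequence of good secrets therefore gives
$$\mathbb E[M_T]\ge\frac{7k\lfloor T/P\rfloor-1}{64}\ge\frac{3kT}{64P}\ge\frac{3T}{64}\min\left\{1,\frac K{16(F+1)}\right\}.$$
Substituting the value of $K$ gives the stated bound. Lemmas A.2 and A.3 give the input length and the VC dimension. ∎

## B Proof of Theorem 5.1

### B.1 Proof notation

1. Let $u=20d_*$, and let $k_i=du^{i+1}$ for $i\in\{0,1,2\}$.
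2. For nonempty $X\subseteq\mathcal X$, let $q=q(X)=(|X|+1)^{1/u}$. Then $\Pi$ has at most $q^{k_0}$ restrictions to $X$.
3. Call $X$ *large* if $q\ge k_2+1$. This implies $q\ge\max(41,u+1)$.
4. For a map $\rho:Z\to Z$, let $\mathrm{Err}(\pi,\rho)=\{x\in Z:\pi(x)\ne\pi(\rho(x))\}$.

### B.2 Proof roadmap

Lemma B.1 analyzes Algorithm 1 for any set of experts. Lemmas B.2 and B.3 provide hulls and prototypes, and Lemma B.4 bounds the size of the resulting experts. Lemma B.5 selects sound experts in hindsight. Lemma B.6 shows that they miss few clean inputs.

### B.3 Proof

**Lemma B.1.** *For each sound expert, count the queries on steps where it makes a recommendation. Let $Q^*$ be the largest count, or 0 if no expert is sound. For any adversary and mentor,*
$$\mathbb E[M_T]\le M,\qquad\mathbb E[Q^*]\le\frac{8T}M\log(3|\mathcal H|).$$

*Proof.* Let $W_t$ be the total weight after step $t$, so $W_0=1$. Let $a_t^-$ be the weight of the incorrect experts on step $t$. Condition on everything before the query decision. The expected change in weight is at most
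$$p_t(\eta a_t-a_t^-)\le\eta\delta-p_ta_t^-.$$
If a mistake is possible, then $p_t=\delta/a_t$ and $a_t^-\ge a_t/2$, so $p_ta_t^-\ge\delta/2$. Summing over $t$ gives
$$\mathbb E[W_T]+\frac\delta2\,\mathbb E[M_T]\le1+\eta\delta T=2.$$
Thus $\mathbb E[M_T]\le4/\delta=M$.

A sound expert with count $Q$ has final weight $(1+\eta)^Q/|\mathcal H|$. Hence $(1+\eta)^{Q^*}\le1+|\mathcal H|W_T$, whose expectation is at most $3|\mathcal H|$. Jensen's inequality and $\log(1+\eta)\ge\eta/2$ give the second bound. ∎

**Hulls.** Fix $q>1$ and a family $\mathcal A$ of subsets of a finite set $Z$. For a list $\tau$ of points of $Z$, let $\mathcal A_\tau$ consist of the members that contain every point of $\tau$. A point is *heavy* for $\tau$ if it lies in more than $|\mathcal A_\tau|/q$ members of $\mathcal A_\tau$. The *$\mathcal A$-hull* of $\tau$ is the set of points that are heavy for some prefix of $\tau$, including the empty prefix and $\tau$ itself. Appending a point can only enlarge the hull.

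The *greedy list* of a sequence starts empty. It reads the sequence in order and appends each point that lies outside its current hull.

**Lemma B.2.** *Suppose $|\mathcal A|\le q^k$ and every member has size at most $\alpha|Z|$.*

1. *The hull of a list of at most $k$ points has size at most $(k+1)q\alpha|Z|$.*
2. *For any sequence contained in one member of $\mathcal A$, the greedy list has at most $k$ points. Each point of the sequence is in the hull from the moment it is processed.*

*Proof.* Double counting shows that each prefix has at most $q\alpha|Z|$ heavy points, which proves the first claim.

An appended point was not heavy for the current list, so appending it divides $|\mathcal A_\tau|$ by at least $q$. The member containing the sequence always remains. Hence at most $k$ points are appended. Once appended, a point lies in every member of the nonempty family $\mathcal A_\tau$, so it is heavy. ∎

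**Lemma B.3.** *Let $X$ be large, let $q=q(X)$, and let $Z\subseteq X$ be nonempty. There are maps $\rho_1,\dots,\rho_{k_0}:Z\to Z$, each taking at most $q^{9d_*}$ values, such that every $\pi\in\Pi$ satisfies $|\mathrm{Err}(\pi,\rho_j)|\le q^{-7}|Z|$ for some $j$.*

*Proof.* Let $G_1$ be the set of restrictions of $\Pi$ to $Z$. Given a nonempty $G_j$, view the points of $Z$ as functions on $G_j$. Apply Haussler's bound with the uniform distribution on $G_j$ and $\varepsilon=q^{-8}$. This gives a map $\rho_j$ with at most $(41q^8)^{d_*}\le q^{9d_*}$ values such that
$$\Pr_{\pi\sim G_j}[\pi(x)\ne\pi(\rho_j(x))]\le q^{-8}\quad\text{for every }x\in Z.$$
Let $G_{j+1}$ contain the members of $G_j$ with $|\mathrm{Err}(\pi,\rho_j)|>q^{-7}|Z|$. Markov's inequality gives $|G_{j+1}|<|G_j|/q$. Since $|G_1|\le q^{k_0}$, no policy remains after $k_0$ steps. If fewer maps were needed, repeat one of them. ∎

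Fix such maps in advance for every pair $(X,Z)$. Given $(X,Z,j)$, define four families of subsets of $Z$.

- The family $\mathcal A_0$ consists of the sets $\mathrm{Err}(\pi,\rho_j)$, for $\pi\in\Pi$, that have size at most $q^{-7}|Z|$.
- For $i\in\{0,1,2\}$, the family $\mathcal A_{i+1}$ consists of the $\mathcal A_i$-hulls of lists of at most $k_i$ points.

There are at most $(|Z|+1)^{k_i}\le q^{uk_i}$ such lists. Hence $|\mathcal A_i|\le q^{k_i}$ for $i\le2$, and Lemma B.2 applies to these three families. Each hull operation multiplies the size bound by at most $(k_i+1)q\le q^2$. Therefore
$$|Z'|\le|Z|/q\quad\text{for every }Z'\in\mathcal A_3.\tag{1}$$

**Plans.** Every input has a current *image*, initially itself. Start with $X=\mathcal X$. While $X$ is large, run the following *stage*.

1. Set $Z=X$.
2. While $Z$ is nonempty, run a *pass*. Choose an index $j\in[k_0]$ and a *training list* of at most $k_2$ inputs. Using the families for $(X,Z,j)$, let $Z'$ be the $\mathcal A_2$-hull of their images. Define $\phi=\rho_j$ on $Z\setminus Z'$, and replace $Z$ by $Z'$.
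3. The map $\phi$ is now defined on all of $X$. Apply it to every image, and replace $X$ by $\phi(X)$.

Whenever we form a hull in a pass, images outside $Z$ are ignored. A *plan* is a choice of index and training list for every pass.

**Lemma B.4.** *Every plan has at most $u\log_2b$ passes, and $\Pi$ has at most $(k_2+1)^{k_0}$ restrictions to its final set $X$.*

*Proof.* By (1) and $|X|<q^u$, a stage has at most $u$ passes. Therefore
$$|\phi(X)|+1\le uq^{9d_*}+1\le q^{10d_*}=\sqrt{|X|+1}.$$
If stage $h$ is run, then $(b+1)/2^{h-1}\ge\log_2(|X|+1)\ge u\ge4$, so $h\le\log_2b$. The final $X$ is not large, which gives the second claim. ∎

**Experts.** An expert in $\mathcal H$ is specified by the following data:

- for each pass, an index $j$ and a training list given as at most $k_2$ time steps;
- for each pass, a *watch list* of at most $k_0$ time steps;
- the index of a restriction $f$ of $\Pi$ to the final set $X$.

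Entries for passes that do not occur are ignored. An expert whose last index is out of range stays silent.

The expert stays silent until all of its training inputs have appeared, and then computes its plan. On step $t$, it computes for each pass the $\mathcal A_0$-hull $U_t$ of the images of the watched inputs from steps up to and including $t$. It stays silent if, in some pass, the image of $x_t$ lies in $U_t\setminus Z'$. Otherwise it recommends the value of $f$ on the final image of $x_t$.

By Lemma B.4, $|\mathcal H|$ is at most
$$\Gamma:=\big(k_0(2T+1)^{2k_2}\big)^{u\log_2b}\,(k_2+1)^{k_0}.$$
Since $\log d\in O(d_*)$, we have
$$\log\Gamma\in O(d\,d_*^4\log b\log T).\tag{2}$$

**Exceptional sets.** For $m\le T$, let $\mathcal E_m$ be the family of all sets $E$ formed as follows. Choose a plan whose training inputs are among $z_1,\dots,z_{2m}$. In each pass, choose a further list of at most $k_1$ of these inputs, and let $V$ be the $\mathcal A_1$-hull of their images. Let $E$ contain every input whose image lies in $V\setminus Z'$ in some pass.

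We have $|\mathcal E_m|\le\Gamma$. The family $\mathcal E_m$ depends only on the set $\{z_1,\dots,z_{2m}\}$. In particular, it does not depend on their order, the mentor, or the injections.

**Lemma B.5.** *Fix any run with more than $m$ clean steps. There are a sound expert and a set $E\in\mathcal E_m$ such that:*

1. *none of $z_1,\dots,z_m$ lies in $E$;*
2. *the expert makes a recommendation on every clean step that presents some $z_i\notin E$ with $m<i\le2m$.*

*Proof.* We choose the expert in hindsight, one pass at a time. In each pass, the earlier choices determine $X$, $Z$ and all current images. Make the following choices.

- **Index.** Use Lemma B.3 to choose $j$ with $A:=\mathrm{Err}(\pi^m,\rho_j)\in\mathcal A_0$.
- **Watch list.** Take the images of $x_1,\dots,x_T$ that lie in $A$, in time order. Watch the steps selected by their greedy list for $\mathcal A_0$. Let $U\in\mathcal A_1$ be the final hull.
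- **Further list.** Take the greedy list, for $\mathcal A_1$, of the images of $z_{m+1},\dots,z_{2m}$ that lie in $U$. Let $V\in\mathcal A_2$ be its hull.
- **Training list.** Take the greedy list, for $\mathcal A_2$, of the images of $z_1,\dots,z_m$ that lie in $V$. Train on the corresponding clean steps, so that the hull of this list is $Z'$.

By Lemma B.2, the three lists have at most $k_0$, $k_1$ and $k_2$ entries. At the end, let $f$ be the restriction of $\pi^m$. These choices define an expert in $\mathcal H$ and a set $E\in\mathcal E_m$. The further lists are used only to define $E$, so their inputs need not appear during the run.

*Soundness.* Suppose the expert makes a recommendation on step $t$. In each stage, the image $x$ of $x_t$ lies in $Z\setminus Z'$ for exactly one pass. If $x\in A$ in that pass, then $x\in U_t$ by Lemma B.2, and the expert would be silent. So $x\notin A$, which means $\pi^m(\phi(x))=\pi^m(x)$. Every stage preserves the mentor's action, and the recommendation is correct.

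*Claim 1.* For $i\le m$, an image of $z_i$ that lies in $V$ also lies in $Z'$, by the choice of the training list.

*Claim 2.* When $z_i$ is presented with $m<i\le2m$, all training inputs have appeared. If the expert is silent, then in some pass the image of $z_i$ lies in $U_t\setminus Z'\subseteq U\setminus Z'$. By the choice of the further list, it lies in $V\setminus Z'$. Hence $z_i\in E$. ∎

**Lemma B.6.** *Among the sets $E\in\mathcal E_m$ that contain none of $z_1,\dots,z_m$, let $\xi_m$ be the largest number of indices $i\in(m,2m]$ with $z_i\in E$. Put $\xi_m=0$ if there is no such set. Then $\mathbb E[\xi_m]\le\log_2\Gamma+2$.*

*Proof.* Condition on the multiset of the first $2m$ clean inputs. This fixes $\mathcal E_m$ and leaves their order uniformly random.

If a fixed set contains at least $r$ of these inputs, counted with multiplicity, then all of them fall in the second half with probability at most $2^{-r}$. Thus $\Pr[\xi_m\ge r]\le\min(1,\Gamma2^{-r})$. Summing over $r\ge1$ proves the claim. ∎

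*Proof of Theorem 5.1.* Lemma B.1 gives the mistake bound.

For false alarms, cover the indices $2,\dots,T$ by the intervals $(m,2m]$, where $m<T$ is a power of two. There are $\lceil\log_2T\rceil$ such intervals. Apply Lemma B.5 to each interval that the run reaches.

The resulting expert is silent on at most $\xi_m$ of that interval's clean steps. Since it is sound, the algorithm queries on at most $Q^*$ of the others. Hence $F_T\le1+\sum_m(\xi_m+Q^*)$. By Lemmas B.1 and B.6,
$$\mathbb E[F_T]\le1+\lceil\log_2T\rceil\left(\log_2\Gamma+2+\frac{8T}M\log(3\Gamma)\right).$$
The theorem follows from (2) and $M\le T$. ∎

## C Proofs of the corollaries

*Proof of Corollary 5.2.* Take $M=d_*^2\sqrt{dT\log b}\,\log T$ in Theorem 5.1. If this exceeds $T$, use the trivial bound $M_T+F_T\le T$. For fixed $d$, the dual dimension is bounded, which gives the upper bound in the second statement.

For the lower bound, let $S=\sup\mathbb E[M_T+F_T]$ on the class of Theorem 4.1. That theorem shows that either $S\in\Omega(T)$ or $S(S+1)\in\Omega(T\log b/\log T)$. ∎

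*Proof of Corollary 5.3.* Let $M=T^{1/(2n+1)}$ and $\varepsilon=T^{-2/(2n+1)}$. Simulate Algorithm 1 and make all of its queries. When it proposes an action $y$, take that action only if a stored pair $(x,y)$ has $\|x-x_t\|\le\varepsilon$. Otherwise make an extra query and store $(x_t,\pi^m(x_t))$.

The simulation is not shown the extra answers. Theorem 5.1 therefore bounds both its false alarms and its number $M_T'$ of wrong proposals.

Regret arises only when a wrong proposal is carried out. By local generalization, each such step loses at most $L\varepsilon$, so $R_T^+\le L\varepsilon M_T'$. If $L\varepsilon\le\mu_0/2$, each such step contributes at most
$$\log\frac{\mu_t^m(x_t)}{\mu_t^m(x_t)-L\varepsilon}\le\frac{2L\varepsilon}{\mu_0}$$
to $R_T^\times$. Both regret bounds follow from $\mathbb E[M_T']\le M$.

At most $M_T'$ extra queries follow wrong proposals. Now consider the extra queries on clean steps with correct proposals. Any two with the same mentor action have inputs more than $\varepsilon$ apart. Comparing volumes bounds their number by $2(1+2\Delta/\varepsilon)^n\le2\varepsilon^{-n}(1+2\Delta)^n$. Since $\varepsilon^{-n}=T/M=T^{2n/(2n+1)}$, the false alarm bound follows. ∎
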